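\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\df}{\,\mathrm d}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

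\begin{document}

\title{\bfseries Null Controllability of a Degenerate Parabolic Equation from Measurable Subsets and the Brjuno Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the operator $\partial_t-\partial_\theta^2-\frac12\Div_z((1-|z|^2)\nabla_z)$ on a cylinder over the unit disc whose two ends are glued with a twist of angle $2\pi\kappa$. For null controllability by bounded controls, the control set must meet the region $\{|z|>e^{-t}\}$ in positive measure. We prove that this condition is sufficient for all measurable space-time sets if and only if $\kappa$ is a Brjuno number, that is, $\kappa$ is irrational and the denominators $q_j$ of its convergents satisfy $\sum q_j^{-1}\log q_{j+1}<\infty$. It is sufficient for all measurable product sets if and only if $\kappa$ is irrational and $\sup q_j^{-1}\log q_{j+1}<\infty$, and for all open sets if and only if $\kappa$ is irrational. In particular, for a residual set of twists, every nonempty open set controls the equation in an explicit finite time, while some fixed sets of nearly full measure do not control it in any time. The same three conditions govern observability from the boundary in arbitrarily short time.
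\end{abstract}

\section{Introduction}

This paper is concerned with the null controllability of the degenerate equation
\begin{equation}\label{eq}
\begin{cases}
\partial_t\vp-\Div(A\nabla\vp)=\chi_Df, &\text{in }Q,\\
\vp(0)=\vp^0, &\text{in }\Om,
\end{cases}
\end{equation}
whose data are described in Assumption \ref{H}.

\begin{assumption}[Assumptions and notations]\label{H}
Let $\N=\{0,1,2,\dots\}$, $\T=\R/2\pi\Z$ and $\Om=\T\times\{z\in\C\colon|z|<1\}$. Points of $\Om$ are written $x=(\theta,z)$, with $z=z_1+iz_2=re^{i\psi}$. Fix $\kappa\in\R$ and put
\[
w=\frac{1-|z|^2}{2},\qquad X=(1,-\kappa z_2,\kappa z_1),\qquad A=X\otimes X+\diag(0,w,w),
\]
so that
\[
\Div(A\nabla\vp)=(\partial_\theta+\kappa\partial_\psi)^2\vp+\Div_z(w\nabla_z\vp).
\]
Let $T>0$, $Q=\Om\times(0,T)$, $\vp^0\in L^2(\Om)$ and $f\in L^2(Q)$. The set $D\subset Q$ is measurable, and $D_t$ is its section at time $t$. We call $D$ a \emph{control set} if for every $\vp^0\in L^2(\Om)$ there is $f\in L^\infty(Q)$ such that $\vp(T)=0$.
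\end{assumption}

The matrix $A$ is symmetric, has polynomial entries and is positive definite in $\Om$. It degenerates on $\partial\Om$, where no boundary condition is needed. In the variables $(\theta,e^{-i\kappa\theta}z)$ it becomes $\diag(1,w,w)$, and the two ends of the cylinder are then glued by a rotation of angle $2\pi\kappa$. Thus the equations \eqref{eq} for different $\kappa$ are locally identical.

For uniformly parabolic equations, null controllability from open sets \cite{LR} has been extended to sets of positive measure in great generality \cite{AEWZ,BM,EMZ,PW,WZ}. The theory of degenerate equations has followed the same path, starting from open sets \cite{CMV}. Yang, Gu, Guo and Shokor \cite{YGGS} obtained null controllability from measurable space-time sets for $A=\diag(1,r^\alpha)$ on $\T\times(0,1)$ with $\alpha\in(0,1)$, and Yang and Zhou \cite{YZ} treated $\alpha\in[1,2)$. Liu and Wu \cite{LW} did the same on general domains when the whole matrix vanishes like the power $\alpha<1$ of the distance to the boundary. These results suggest that, at least for analytic coefficients, sets of positive measure are always as good as open sets. Our aim is to decide whether this is so.

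The weight $w$ corresponds to $\alpha=1$, the exponent at which the spectral inequality of \cite{LW} no longer gives null controllability. This critical case is related to the Grushin equation, for which a minimal time appears \cite{BCG}. That time has been computed for strips and certain other open regions \cite{BMM,DK}. Koenig \cite{K} used holomorphic functions to show that it is infinite when the control region misses a strip transversal to the degeneracy. Arithmetic is known to affect parabolic control at a point \cite{D} and the control of systems with condensing eigenvalues \cite{ABGT}. We know of no earlier scalar equation for which it separates open control sets from sets of positive measure.

For irrational $\kappa$, let $p_j/q_j$ be the convergents of its continued fraction, and set
\[
\beta_j=\frac{\log q_{j+1}}{q_j},\qquad j\ge1.
\]
We use the two arithmetic conditions
\begin{align}
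&\kappa\notin\mathbb Q\quad\text{and}\quad\sum_{j}\beta_j<\infty,\tag{B}\label{B}\\
&\kappa\notin\mathbb Q\quad\text{and}\quad\sup_j\beta_j<\infty,\tag{B$_\infty$}\label{Bi}
\end{align}
and the geometric condition
\begin{equation}\tag{G}\label{G}
\big|\{(\theta,z,t)\in D\colon |z|>e^{-t}\}\big|>0 .
\end{equation}
Condition \eqref{B} is the Brjuno condition. It is necessary and sufficient for every holomorphic germ with multiplier $e^{2\pi i\kappa}$ to be linearizable \cite{Br,Y}.

The main results are Theorems \ref{T1}--\ref{T3}.

\begin{theorem}[Measurable sets]\label{T1}
Under Assumption \ref{H}, the following statements hold.
\begin{enumerate}
\item[(i)] For every $\kappa$, each control set satisfies \eqref{G}.
\item[(ii)] If \eqref{B} holds, every measurable $D\subset Q$ satisfying \eqref{G} is a control set.
\item[(iii)] If \eqref{B} fails, then for all $T>0$ and $\e\in(0,1)$ there is a measurable $D\subset Q$, with $|\Om\setminus D_t|\le\e|\Om|$ for every $t\in(0,T)$, such that no $f\in L^2(Q)$ steers $\vp^0=1$ to zero at time $T$.
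\end{enumerate}
\end{theorem}

\begin{theorem}[Product sets]\label{T2}
Under Assumption \ref{H}, the following statements hold.
\begin{enumerate}
\item[(i)] If \eqref{Bi} holds, every set $D=\omega\times E$ satisfying \eqref{G}, with $\omega\subset\Om$ and $E\subset(0,T)$ measurable, is a control set.
\item[(ii)] If \eqref{Bi} fails, then for every $\e\in(0,1)$ there is a relatively closed $\omega\subset\Om$ with $|\Om\setminus\omega|\le\e|\Om|$ and the following property. For every $T>0$ and $D=\omega\times(0,T)$, no $f\in L^2(Q)$ steers $\vp^0=1$ to zero at time $T$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Open sets]\label{T3}
Under Assumption \ref{H}, the following statements hold.
\begin{enumerate}
\item[(i)] If $\kappa$ is irrational, every open $D\subset Q$ satisfying \eqref{G} is a control set.
\item[(ii)] If $\kappa$ is rational, the conclusion of Theorem \ref{T2}(ii) holds with an open set $\omega$.
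\end{enumerate}
\end{theorem}

The sets in the negative statements satisfy \eqref{G} once $\e<1-e^{-2T}$. Hence each of the three arithmetic conditions is necessary and sufficient for \eqref{G} to characterize the control sets of the corresponding class. For $D=\omega\times(0,T)$, condition \eqref{G} gives the minimal time.

\begin{corollary}\label{C1}
Let $\omega\subset\Om$ have positive measure. Suppose that \eqref{Bi} holds, or that $\kappa$ is irrational and $\omega$ is open. Then $\omega\times(0,T)$ is a control set if and only if
\[
T>-\log\Big(\esssup_{(\theta,z)\in\omega}|z|\Big).
\]
\end{corollary}

On the degenerate boundary there is no waiting time. Solutions with $f=0$ are continuous on $\overline\Om\times(0,T]$ by Section \ref{S3}, so the next statement makes sense.

\begin{theorem}[Boundary observation]\label{T4}
Under Assumption \ref{H}, fix any $T>0$. Call $\Sigma\subset\partial\Om\times(0,T)$ observable if there is $C>0$ such that all solutions of \eqref{eq} with $f=0$ satisfy
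\[
\|\vp(T)\|_{L^2(\Om)}\le C\iint_\Sigma|\vp|\df S\df t .
\]
All measurable sets of positive surface measure are observable if and only if \eqref{B} holds. All measurable product sets of positive surface measure are observable if and only if \eqref{Bi} holds. All nonempty relatively open sets are observable if and only if $\kappa$ is irrational.
\end{theorem}

All the regimes occur. Almost every $\kappa$ satisfies \eqref{B}. If the $(j+1)$-th partial quotient of $\kappa$ is $2^{q_j}$ for each $j$, then \eqref{Bi} holds and \eqref{B} fails. The irrational numbers violating \eqref{Bi} form a residual set. For them, every nonempty open set controls \eqref{eq} in finite time, while some sets of nearly full measure never do. The passage from open to measurable sets is therefore not a general principle, even for self-adjoint operators with polynomial coefficients. Our proofs use the explicit eigenfunctions of this model, and we make no claim for other weights.

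We now describe the method. As in \cite{YGGS}, we separate variables and aim at an $L^1$ observability inequality. On a torus $\{|z|=r\}$, for eigenvalues up to $\La\in[q_j^4,q_{j+1}^4]$, we propagate smallness first along the closed geodesics of slope $p_j/q_j$ and then across them. The second step costs $\exp(Cd_j\La/q_j)$, where $d_j$ is the proportion of poorly observed geodesics. Dissipation pays for this whole range of $\La$ in a time of order $d_j\beta_j$. One always has $d_j\le1$. For a fixed set, Bessel's inequality gives $\sum d_j<\infty$, and for an open set $d_j=0$ for large $j$. This accounts for the three conditions. For the converse we multiply powers of Mittag-Leffler functions attached to different convergents. Each factor confines the solution near one closed geodesic for a time proportional to $\beta_j$, and these times add up.

The iteration over frequencies is that of Lebeau and Robbiano, in the telescoping form of Miller \cite{M} and Phung and Wang \cite{PW}; see \cite{DM} for a version with nearly linear cost. The use of holomorphic solutions as an obstruction is due to Koenig \cite{K}, and Theorem \ref{T3}(ii) is the analogue of his theorem. Approximation of a linear flow by periodic ones is familiar in small divisor problems \cite{BF}.

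The paper is arranged as follows. Section \ref{S2} contains the functional setting and the classical inequalities that we use. Section \ref{S3} separates variables. Section \ref{S4} proves spectral and observability inequalities on a single torus. The positive statements and Theorem \ref{T1}(i) are proved in Section \ref{S5}, and the remaining negative statements in Section \ref{S6}. The letter $C$ denotes positive constants that may change from line to line.

\section{Preliminary results}\label{S2}

\subsection{Solution spaces}

Functions are complex valued. For real data, the real part of a control is again a control. Let $H^1(\Om;w)$ be the Hilbert space of all $u\in H^1_{\rm loc}(\Om)$ with
\[
\|u\|_{H^1(\Om;w)}^2=\int_\Om\big(|u|^2+|X\cdot\nabla u|^2+w|\nabla_zu|^2\big)\df x<\infty,
\]
and let $H_0^1(\Om;w)$ be the closure of $C_0^\infty(\Om)$ in it. Let $\mcA\ge0$ be the self-adjoint operator in $L^2(\Om)$ associated with the form $\int_\Om A\nabla u\cdot\nabla\bar v\df x$ on $H_0^1(\Om;w)$. The solution of \eqref{eq} is
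\begin{equation}\label{duhamel}
\vp(t)=e^{-t\mcA}\vp^0+\int_0^te^{-(t-s)\mcA}(\chi_Df)(s)\df s .
\end{equation}
A function $u(t)=e^{-t\mcA}u^0$ with $u^0\in L^2(\Om)$ is called a \emph{free solution}.

\begin{lemma}\label{Ldom}
Every $u\in C^\infty(\overline\Om)$ belongs to the domain of $\mcA$, and $\mcA u=-\Div(A\nabla u)$.
\end{lemma}

\begin{proof}
For small $\eta>0$, let $\zeta_\eta(r)$ equal $1$ for $1-r\ge\eta$, equal $0$ for $1-r\le\eta^2$, and be affine in $\log(1-r)$ in between. Then $X\cdot\nabla\zeta_\eta=0$, and $w\le1-r$ gives $\int_\Om w|\nabla_z\zeta_\eta|^2\df x\le C/|\log\eta|$. So the compactly supported Lipschitz functions $\zeta_\eta u$ converge to $u$ in $H^1(\Om;w)$, and $u\in H_0^1(\Om;w)$. Integration by parts against $C_0^\infty(\Om)$, which is dense in $H_0^1(\Om;w)$, gives the claim.
\end{proof}

\subsection{Null controllability, observability and duality}

Put $D^T=\{(x,t)\colon(x,T-t)\in D\}$. By \eqref{duhamel}, every free solution $u$ satisfies
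\begin{equation}\label{dual}
(\vp(T),u^0)_{L^2(\Om)}=(\vp^0,u(T))_{L^2(\Om)}+\iint_{D^T}f(x,T-t)\,\overline{u(x,t)}\df x\df t .
\end{equation}
The next lemma is the usual Hilbert uniqueness method.

\begin{lemma}\label{Lhum}
The set $D$ is a control set if and only if there is $C>0$ such that all free solutions satisfy
\begin{equation}\label{obs}
\|u(T)\|_{L^2(\Om)}\le C\iint_{D^T}|u|\df x\df t .
\end{equation}
In that case the control can be chosen with $\|f\|_{L^\infty(Q)}\le C\|\vp^0\|_{L^2(\Om)}$.
\end{lemma}

\begin{proof}
Under \eqref{obs}, the map $u|_{D^T}\mapsto-(u(T),\vp^0)$ is a well-defined linear functional of norm at most $C\|\vp^0\|$ on a subspace of $L^1(D^T)$. By the Hahn--Banach theorem it is represented by a bounded function. This provides $f$ for which the right side of \eqref{dual} vanishes for all $u^0$.

Conversely, let $D$ be a control set. By \eqref{dual}, the set $\{u(T)\colon\iint_{D^T}|u|\le1\}$ is weakly bounded in $L^2(\Om)$. Hence it is bounded, which is \eqref{obs}.
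\end{proof}

\subsection{Continued fractions and Remez inequalities}

For irrational $\kappa$ and $j\ge1$, the integers $p_j$ and $q_j$ are coprime, and
\begin{equation}\label{cf}
1\le q_j<q_{j+1},\qquad q_{j+2}\ge2q_j,\qquad|q_j\kappa-p_j|<\frac1{q_{j+1}} .
\end{equation}
We write $\mu$ for the Haar probability measure on $\T$ or $\T^2$, and $|y|_\T$ for the distance from $y$ to $2\pi\Z$.

The following three inequalities are due to Remez, Erd\'elyi and Nazarov, respectively. See \cite[Section 5.1]{BE} for (i) and (ii), and \cite[Theorem I]{N} for (iii).

\begin{lemma}\label{Lremez}
There is an absolute constant $C_0\ge1$ such that the following statements hold for measurable sets $E$ of positive measure.
\begin{enumerate}
\item[(i)] If $g$ is a polynomial of degree at most $K$ and $E\subset[0,1]$, then $\sup_{[0,1]}|g|\le(4/|E|)^K\sup_E|g|$.
\item[(ii)] If $g$ is a trigonometric polynomial of degree at most $K$ and $\mu(\T\setminus E)\le\eta\le\frac14$, then $\sup_\T|g|\le e^{C_0K\eta}\sup_E|g|$.
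\item[(iii)] If $g(t)=\sum_{k=0}^Kb_ke^{\xi_kt}$ with $b_k,\xi_k\in\C$, and $E$ is contained in a bounded interval $I$, then
\[
\sup_I|g|\le e^{|I|\max_k|\operatorname{Re}\xi_k|}\Big(\frac{C_0|I|}{|E|}\Big)^K\sup_E|g| .
\]
\end{enumerate}
\end{lemma}

Let $\delta\in(0,1)$. Using (ii) when $\eta\le\frac14$ and (iii) when $\eta>\frac14$, we obtain, for trigonometric polynomials of degree at most $K$,
\begin{equation}\label{trig}
\sup_\T|g|\le e^{CK\eta}\sup_E|g|\qquad\text{if }\ \mu(\T\setminus E)\le\eta\le1-\frac\delta2,
\end{equation}
where $C$ depends only on $\delta$.

\section{Separation of variables}\label{S3}

For $n\in\Z$ and $k\in\N$, let $P_{n,k}(r)=P_k^{(0,|n|)}(2r^2-1)$, where $P_k^{(0,|n|)}$ is the Jacobi polynomial. Thus $P_{n,k}$ has degree $2k$ and $P_{n,k}(1)=1$. The function $R=r^{|n|}P_{n,k}$ is the radial Zernike polynomial of degree $d=|n|+2k$. It satisfies $|R|\le1$ on $[0,1]$, $\int_0^1R^2r\df r=1/(2d+2)$, and
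\[
(1-r^2)R''+\Big(\frac1r-3r\Big)R'-\frac{n^2}{r^2}R=-d(d+2)R .
\]
The functions $R(r)e^{in\psi}$ are polynomials in $z,\bar z$ and form an orthogonal basis of $L^2$ of the disc; see \cite[Section 9.2 and Appendix VII]{BW}. The differential equation says that
\[
-\Div_z\big(w\nabla_z(Re^{in\psi})\big)=\tfrac12\big(d(d+2)-n^2\big)Re^{in\psi}.
\]
By Lemma \ref{Ldom}, the functions
\[
\Phi_{m,n,k}=e^{i(m\theta+n\psi)}r^{|n|}P_{n,k}(r),\qquad m,n\in\Z,\ k\in\N,
\]
therefore form an orthogonal basis of eigenfunctions of $\mcA$. Their eigenvalues and norms are
\begin{equation}\label{eig}
\la_{m,n,k}=(m+\kappa n)^2+|n|+2k(k+|n|+1),\qquad\|\Phi_{m,n,k}\|_{L^2(\Om)}^2=\frac{2\pi^2}{|n|+2k+1}.
\end{equation}
In particular,
\begin{equation}\label{eig2}
|n|+2k\le\la_{m,n,k},\qquad k^2\le\la_{m,n,k},\qquad\la_{m,n,k+1}-\la_{m,n,k}\ge1,
\end{equation}
and
\begin{equation}\label{count}
\#\{(m,n,k)\colon\la_{m,n,k}\le\La\}\le18\La^2\qquad\text{for }\La\ge1.
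\end{equation}
Since $|\Phi_{m,n,k}|\le1$, it follows that free solutions are continuous on $\overline\Om\times(0,\infty)$ and that
\begin{equation}\label{smooth}
\sup_{\overline\Om\times[t_0,\infty)}|u|\le C(t_0)\|u^0\|_{L^2(\Om)}\qquad\text{for }t_0>0 .
\end{equation}

The eigenfunctions $\Phi_{m,n,0}=e^{im\theta}z^n$ with $n\ge0$ yield explicit solutions.

\begin{lemma}\label{Lhol}
Let $\Pi(\theta,z)$ be entire on $\C^2$ and $2\pi$-periodic in $\theta$, with $\Pi(\theta,0)=1$. The free solution with $u^0=\Pi|_\Om$ is
\begin{equation}\label{hol}
u(\theta,z,t)=\frac1{\sqrt{4\pi t}}\int_\R e^{-\sigma^2/(4t)}\,\Pi\big(\theta+\sigma,e^{i\kappa\sigma-t}z\big)\df\sigma,
\end{equation}
and $\int_\Om u(t)\df x=|\Om|$ for all $t>0$.
\end{lemma}

\begin{proof}
We have $\Pi=\sum_{m\in\Z,\,n\ge0}c_{m,n}e^{im\theta}z^n$ with $\sum|c_{m,n}|<\infty$ and $c_{0,0}=1$. The integral \eqref{hol} multiplies the term of index $(m,n)$ by $e^{-nt-(m+\kappa n)^2t}=e^{-\la_{m,n,0}t}$. All terms except the constant one have mean zero.
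\end{proof}

\section{Spectral inequalities and observability inequalities on a torus}\label{S4}

In this section $\kappa$ is irrational, and $\T^2$ carries the coordinates $(\theta,\psi)$.

\subsection{Averages over closed geodesics}

\begin{notation}
For $j\ge1$, let $\pi_j(\theta,\psi)=q_j\psi-p_j\theta\in\T$. The map $\pi_j\colon\T^2\to\T$ preserves $\mu$. Since $p_j$ and $q_j$ are coprime, its fibres are the closed geodesics $\sigma\mapsto(\theta+q_j\sigma,\psi+p_j\sigma)$, $\sigma\in\T$. For a bounded Borel function $g$ and a Borel set $F\subset\T^2$, define
\[
M_jg(\theta,\psi)=\int_\T g(\theta+q_j\sigma,\psi+p_j\sigma)\df\mu(\sigma),\qquad d_j(F,\delta)=\mu\{M_j\chi_F<\delta\}.
\]
\end{notation}

\begin{lemma}\label{Ldef}
Let $F\subset\T^2$ be a Borel set with $\mu(F)\ge2\delta>0$. Then:
\begin{enumerate}
\item[(i)] $d_j(F,\delta)\le1-\delta$ for all $j$;
\item[(ii)] $\sum_jd_j(F,\delta)\le\delta^{-2}$;
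\item[(iii)] if $F$ is open, $d_j(F,\delta)=0$ for all large $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $2\delta\le\int M_j\chi_F\df\mu\le\delta+1-d_j(F,\delta)$.

The operator $M_j$ is the orthogonal projection of $L^2(\mu)$ onto the Fourier modes $(m,n)\in\Z(-p_j,q_j)$. Any two of these lines meet only at the origin. Hence the functions $M_j\chi_F-\mu(F)$ are the projections of $\chi_F$ onto mutually orthogonal subspaces. The inequalities of Chebyshev and Bessel give
\[
\delta^2\sum_jd_j(F,\delta)\le\sum_j\|M_j\chi_F-\mu(F)\|_{L^2(\mu)}^2\le1,
\]
which is (ii).

If $g$ is a trigonometric polynomial, then $M_jg=\int g\df\mu$ for large $j$, because $q_j\to\infty$. By density, $M_jg\to\int g\df\mu$ uniformly for every continuous $g$. If $F$ is open, we can choose a continuous $g$ with $0\le g\le\chi_F$ and $\int g\df\mu>\delta$. This proves (iii).
\end{proof}

\subsection{Spectral inequalities}

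\begin{proposition}\label{Pspec}
Let $F\subset\T^2$ be a Borel set with $\mu(F)\ge2\delta>0$. Let $j\ge1$ and $q_j^4\le\La\le q_{j+1}^4$. Every sum
\[
g(\theta,\psi)=\sum_{(m+\kappa n)^2+|n|\le\La}g_{m,n}e^{i(m\theta+n\psi)}
\]
satisfies
\[
\sup_{\T^2}|g|\le\exp\Big(C\La^{3/4}+C\,d_j(F,\delta)\frac{\La}{q_j}\Big)\int_F|g|\df\mu,
\]
where $C$ depends only on $\delta$.
\end{proposition}

\begin{proof}
Write $p=p_j$, $q=q_j$ and $J=\int_F|g|\df\mu$. We may assume $g\ne0$, so that $J>0$. The set
\[
W=\Big\{M_j\chi_F\ge\delta\ \text{ and }\ M_j(\chi_F|g|)\le\frac{2\La J}{\delta}\Big\}
\]
is a union of closed geodesics, so $W=\pi_j^{-1}(W_0)$ for some $W_0\subset\T$. By Chebyshev's inequality and Lemma \ref{Ldef}(i),
\[
\mu(\T\setminus W_0)\le\eta:=d_j(F,\delta)+\frac{\delta}{2\La}\le1-\frac\delta2 .
\]

First, we estimate $g$ along a geodesic contained in $W$. There $g$ is a trigonometric polynomial in $\sigma$. By \eqref{cf}, its frequencies satisfy
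\[
|mq+np|=|q(m+\kappa n)-n(q\kappa-p)|\le q\La^{1/2}+\frac{\La}{q_{j+1}}\le2\La^{3/4}.
\]
By the definition of $W$, we have $|g|\le4\La J/\delta^2$ on a set of values of $\sigma$ of $\mu$-measure at least $\delta/2$. Hence \eqref{trig} gives
\[
\sup_W|g|\le J':=e^{C\La^{3/4}}J .
\]

Second, we estimate $g$ across the geodesics. Fix $\theta$ and group the frequencies $n$ by their residue modulo $q$:
\[
g(\theta,\psi)=\sum_{l=0}^{q-1}e^{il\psi}g_l(q\psi),\qquad e^{il\psi}g_l(q\psi)=\frac1q\sum_{h=0}^{q-1}e^{-2\pi ilh/q}\,g\Big(\theta,\psi+\frac{2\pi h}q\Big).
\]
Each $g_l$ is a trigonometric polynomial of degree at most $\La/q+1\le2\La/q$. If $q\psi\in W_0+p\theta$, all the points in the last sum lie in $W$. Thus $|g_l|\le J'$ on $W_0+p\theta$, and \eqref{trig} yields
\[
\sup_{\T^2}|g|\le q\,e^{C\eta\La/q}J' .
\]
Since $q\le\La^{1/4}$ and $\eta\La/q\le d_j(F,\delta)\La/q+1$, the proposition follows.
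\end{proof}

The radial index $k$ will be recovered from the dependence on time.

\begin{lemma}\label{Lexp}
Let $\La\ge2$, $K\le\La^{1/2}$ and $0\le\la_0<\dots<\la_K\le\La$, with $\la_{k+1}-\la_k\ge1$. Let $0<t\le T$, and let $E\subset(0,t)$ be measurable with $|E|\ge1/\La$. Then $g(s)=\sum_{k=0}^Kb_ke^{-\la_ks}$ satisfies
\[
\max_k|b_k|e^{-\la_kt}\le e^{C\La^{3/4}}\int_E|g|\df s,
\]
where $C$ depends only on $T$.
\end{lemma}

\begin{proof}
Let $J=\int_E|g|\df s$. There is an interval $I=[a,a+1/\La]$ with $0\le a<t$ and $|E\cap I|\ge(T+1)^{-1}\La^{-2}$. On at least half of $E\cap I$ we have $|g|\le2(T+1)\La^2J$. Lemma \ref{Lremez}(iii) then gives $\sup_I|g|\le\La^{C(K+1)}J$.

Let $h=\La^{-2}$ and $(\tau_hg)(s)=g(s+h)$. Then
\[
\Big[\prod_{l\ne k}(\tau_h-e^{-\la_lh})g\Big](a)=b_ke^{-\la_ka}\prod_{l\ne k}\big(e^{-\la_kh}-e^{-\la_lh}\big).
\]
As $Kh\le1/\La$, the left side has modulus at most $2^K\sup_I|g|$. Each factor of the product on the right has modulus at least $h/e$. Therefore
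\[
|b_k|e^{-\la_kt}\le|b_k|e^{-\la_ka}\le\La^{C(K+1)}J\le e^{C\La^{3/4}}J.\qedhere
\]
\end{proof}

\subsection{Observability on a torus}

\begin{definition}\label{Dadm}
A Borel set $\Sigma\subset\T^2\times(0,T)$ is \emph{admissible} if there are $\delta>0$, a Borel set $E\subset(0,T)$ of positive measure and numbers $d_j\ge0$ such that $\sum_jd_j\beta_j<\infty$ and
\[
\mu(\Sigma_t)\ge2\delta,\qquad d_j(\Sigma_t,\delta)\le d_j\qquad\text{for all }t\in E,\ j\ge1 .
\]
\end{definition}

\begin{lemma}\label{Ladm}
A Borel set $\Sigma\subset\T^2\times(0,T)$ of positive measure is admissible in each of the following cases:
\begin{enumerate}
\item[(a)] \eqref{B} holds;
\item[(b)] \eqref{Bi} holds and $\Sigma=F\times E$;
\item[(c)] $\Sigma$ is open.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), the set $E=\{t\colon\mu(\Sigma_t)\ge2\delta\}$ has positive measure for small $\delta$, and we take $d_j=1$. In case (b), take $\delta=\mu(F)/2$ and $d_j=d_j(F,\delta)$, and use Lemma \ref{Ldef}(ii). In case (c), $\Sigma$ contains a product $F\times E$ of nonempty open sets. We make the same choice as in (b) and use Lemma \ref{Ldef}(iii).
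\end{proof}

\begin{proposition}\label{Ptorus}
Let $0<\tau\le T$, and let $\Sigma\subset\T^2\times(0,\tau)$ be admissible. There is $C>0$ such that every finite sum
\[
U(\theta,\psi,t)=\sum b_{m,n,k}\,e^{i(m\theta+n\psi)}e^{-\la_{m,n,k}t}
\]
satisfies
\begin{equation}\label{torus}
\sum|b_{m,n,k}|e^{-\la_{m,n,k}\tau}\le C\iint_\Sigma|U|\df\mu\df t .
\end{equation}
\end{proposition}

\begin{proof}
Let $\delta$, $E$ and $d_j$ be as in Definition \ref{Dadm}; then $E\subset(0,\tau)$. For $l\ge1$ with $\La_l:=2^l\ge q_1^4$, define $j=j(l)$ by $q_j^4\le\La_l<q_{j+1}^4$, and put
\[
\Psi_l=C_1\Big(\La_l^{3/4}+d_j\frac{\La_l}{q_j}\Big).
\]
The constant $C_1\ge1$ depends only on $\delta$ and $T$, and is fixed by \eqref{low} below. At most $C\log q_{j+1}$ indices $l$ correspond to a given $j$. Hence
\[
\sum_l\frac{\Psi_l}{\La_l}\le C+C\sum_jd_j\beta_j<\infty .
\]
Choose $l_0$ with $\sum_{l\ge l_0}(1+\Psi_{l+1})/\La_l<|E|$. Since $t\mapsto|E\cap(0,t)|$ is continuous, there are times
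\[
\tau=t_{l_0}>s_{l_0}>t_{l_0+1}>s_{l_0+1}>\dots>0
\]
such that, with $E_l=E\cap(s_l,t_l)$,
\[
|E_l|=\frac1{\La_l},\qquad|E\cap(t_{l+1},s_l)|=\frac{\Psi_{l+1}}{\La_l}.
\]

Let $N(t)=\sum|b_{m,n,k}|e^{-\la_{m,n,k}t}$. Let $U_l$ and $N_l$ be the parts of $U$ and $N$ with $\la_{m,n,k}\le\La_l$. Since $s_l-t_{l+1}\ge\Psi_{l+1}/\La_l$, we have
\begin{equation}\label{high}
\sup_{\T^2}|U(t)-U_l(t)|\le N(t)-N_l(t)\le e^{-\Psi_{l+1}}N(t_{l+1})\qquad\text{for }t\ge s_l .
\end{equation}
Each Fourier coefficient of $U_l(t)$ is bounded by $\sup_{\T^2}|U_l(t)|$. By \eqref{eig2}, Lemma \ref{Lexp} applies to it as a function of $t$. Using \eqref{count} and then Proposition \ref{Pspec}, we obtain
\begin{equation}\label{low}
N_l(t_l)\le18\La_l^2e^{C\La_l^{3/4}}\int_{E_l}\sup_{\T^2}|U_l(t)|\df t\le\frac12e^{\Psi_l}\int_{E_l}\int_{\Sigma_t}|U_l|\df\mu\df t,
\end{equation}
provided $C_1$ is large enough. As $|E_l|\le1$ and $e^{\Psi_l}\ge2$, inequalities \eqref{high} and \eqref{low} give
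\[
e^{-\Psi_l}N(t_l)-e^{-\Psi_{l+1}}N(t_{l+1})\le\int_{E_l}\int_{\Sigma_t}|U|\df\mu\df t .
\]
The sets $E_l$ are disjoint, and $e^{-\Psi_l}N(t_l)\le e^{-\Psi_l}N(0)\to0$. Summing over $l\ge l_0$ proves \eqref{torus} with $C=e^{\Psi_{l_0}}$.
\end{proof}

\section{Observability and controllability on measurable subsets}\label{S5}

An eigenfunction can be as small as $r^{|n|}$ on the torus $\{|z|=r\}$, and this loss is too large to be paid at every step of an iteration. Proposition \ref{Ptorus} allows us to pay it only once.

\begin{proof}[Proof of Theorems \ref{T1}(ii), \ref{T2}(i) and \ref{T3}(i)]
By \eqref{G}, the set $D^T$ meets $\{|z|>e^{t-T}\}$ in positive measure. That region is a countable union of sets $\{|z|>\rho,\ t<\tau\}$ with $\rho\in(0,1)$, $\tau\in(0,T)$ and
\[
\gamma:=T-\tau+\log\rho>0 .
\]
Fix $\rho$ and $\tau$ for which $D'=D^T\cap\{|z|>\rho,\ t<\tau\}$ has positive measure. If $D$ is open or a product, so is $D'$. After removing a null set (from each factor, in the case of a product), we may assume that $D'$ is Borel. Put
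\[
\Sigma^r=\{(\theta,\psi,t)\colon(\theta,re^{i\psi},t)\in D'\}.
\]
By Fubini's theorem, $\Sigma^r$ has positive measure for all $r$ in a set $Y_0\subset(\rho,1)$ of positive measure. For these $r$, Lemma \ref{Ladm} shows that $\Sigma^r$ is admissible under the hypotheses of any of the three theorems.

Let $C(r)<\infty$ be the best constant in \eqref{torus} for $\Sigma^r$. It is a supremum over the countably many finite sums with coefficients in $\mathbb Q+i\mathbb Q$, so it is measurable in $r$. Hence $C(r)$ is bounded on some $Y\subset Y_0$ of positive measure.

Let $u$ be the free solution whose initial value is a finite sum $\sum c_{m,n,k}\Phi_{m,n,k}$. Apply \eqref{torus} with $b_{m,n,k}=c_{m,n,k}r^{|n|}P_{n,k}(r)$, keep one term on the left, and integrate over $r\in Y$. Writing $\la=\la_{m,n,k}$, we get
\[
|c_{m,n,k}|\,\rho^{|n|}e^{-\la\tau}\int_Y|P_{n,k}|\df r\le C\iint_{D^T}|u|\df x\df t .
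\]
On at least half of $Y$, the function $|P_{n,k}|$ is at most twice its mean over $Y$. Thus Lemma \ref{Lremez}(i) gives
\[
1=P_{n,k}(1)\le\Big(\frac8{|Y|}\Big)^{2k}\frac2{|Y|}\int_Y|P_{n,k}|\df r .
\]
Since $|n|\le\la$ and $k\le\sqrt\la$, we conclude that
\[
|c_{m,n,k}|e^{-\la T}\le Ce^{C\sqrt\la-\gamma\la}\iint_{D^T}|u|\df x\df t .
\]
By \eqref{count}, the factors $e^{C\sqrt\la-\gamma\la}$ are summable over $(m,n,k)$. By \eqref{eig}, the norms of the eigenfunctions are bounded. This proves \eqref{obs} for finite sums, and by density for all free solutions. Lemma \ref{Lhum} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Suppose that \eqref{G} fails, so that $D^T\subset\{|z|\le e^{t-T}\}$ up to a null set. For $n\in\N$, choose $m$ with $|m+\kappa n|\le\frac12$, and let $u=e^{-\la_{m,n,0}t}e^{im\theta}z^n$. Then
\[
\|u(T)\|_{L^2(\Om)}\ge\Big(\frac{2\pi^2}{n+1}\Big)^{1/2}e^{-T/4}e^{-nT},
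\]
whereas
\[
\iint_{D^T}|u|\df x\df t\le\frac{4\pi^2}{n+2}\int_0^Te^{-nt}e^{(n+2)(t-T)}\df t\le\frac{2\pi^2}{n+2}e^{-nT}.
\]
Letting $n\to\infty$, we see that \eqref{obs} fails. By Lemma \ref{Lhum}, $D$ is not a control set.
\end{proof}

Corollary \ref{C1} follows, since the inequality in its statement is condition \eqref{G} for $D=\omega\times(0,T)$.

\begin{proof}[Proof of sufficiency in Theorem \ref{T4}]
Identify $\partial\Om$ with $\T^2$. After shrinking $\Sigma$ within its class, we may assume that it is Borel and lies in $\{t>t_0\}$ for some $t_0>0$. It is admissible by Lemma \ref{Ladm}. Since $P_{n,k}(1)=1$, inequality \eqref{torus} with $\tau=T$ proves the claim for finite sums of eigenfunctions. The general case follows from \eqref{smooth} by density.
\end{proof}

\section{Lack of controllability on measurable subsets}\label{S6}

We construct free solutions of mean one that are small outside a set of small measure. They obstruct null controllability for the following reason.

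\begin{lemma}\label{Lobs}
Suppose that there are free solutions $u_h$, $h\ge1$, with $\int_\Om u_h(T)\df x=|\Om|$ and $\|u_h\|_{L^2(D^T)}\to0$. Then no $f\in L^2(Q)$ steers $\vp^0=1$ to zero at time $T$.
\end{lemma}

\begin{proof}
Otherwise \eqref{dual} would give $|\Om|\le\|f\|_{L^2(Q)}\|u_h\|_{L^2(D^T)}$ for all $h$.
\end{proof}

The building block is an entire function that is large only in a narrow sector.

\begin{lemma}\label{Lml}
Let $\e\in(0,1)$ and $\nu=\pi/\e$. There are an entire function $\mcE$ with $\mcE(0)=1$ and a constant $B\ge1$, depending only on $\e$, such that
\begin{align}
|\mcE(Z)|&\le\exp\big(B\max\{|Z|,|Z|^\nu\}\big)&&\text{for all }Z\in\C,\label{ml1}\\
|\mcE(Z)|&\le\frac1{e|Z|}&&\text{if }Z\ne0\text{ and }|\arg Z|_\T\ge\e.\label{ml2}
\end{align}
\end{lemma}

\begin{proof}
The Mittag-Leffler function $\mcE_0(Z)=\sum_{k\ge0}Z^k/\Gamma(1+k/\nu)$ satisfies $|\mcE_0(Z)|\le C_\e e^{|Z|^\nu}$ on $\C$. It also satisfies $|\mcE_0(Z)|\le C_\e/(1+|Z|)$ when $|\arg Z|_\T\ge\e$; see \cite[Theorems 1.5 and 1.6]{P}. Take $\mcE(Z)=\mcE_0(eC_\e Z)$. Then \eqref{ml2} holds, and so does \eqref{ml1} for $|Z|\ge1$ if $B$ is large. For $|Z|\le1$ and $B$ large we have $|\mcE(Z)|\le1+B|Z|\le e^{B|Z|}$.
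\end{proof}

\begin{notation}
For $0<|z|\le1$ and $t>0$, put $s=t-\log|z|>0$. For integers $p$ and $q\ge1$ and a real number $S$, let
\[
Z_{p,q,S}(\theta,z)=e^{qS}e^{-ip\theta}z^q .
\]
\end{notation}

Along the path of integration in \eqref{hol},
\begin{equation}\label{flow}
Z_{p,q,S}\big(\theta+\sigma,e^{i\kappa\sigma-t}z\big)=e^{q(S-s)}\exp\big(i(q\psi-p\theta)+i(q\kappa-p)\sigma\big).
\end{equation}
The modulus does not depend on $\sigma$. Suppose that $(p,q)=(p_j,q_j)$ and $|q\psi-p\theta|_\T\ge2\e$. Then, by \eqref{cf}, the number \eqref{flow} satisfies $|\arg Z|_\T\ge\e$ for all $|\sigma|\le\e q_{j+1}$. The remaining values of $\sigma$ carry the weight
\begin{equation}\label{tail}
\frac1{\sqrt{4\pi t}}\int_{|\sigma|>\e q_{j+1}}e^{-\sigma^2/(4t)}\df\sigma\le2\exp\Big(-\frac{\e^2q_{j+1}^2}{4T}\Big),\qquad0<t\le T .
\end{equation}

\subsection{Sets independent of time}

\begin{proposition}\label{Pone}
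Suppose that \eqref{Bi} fails. Let $\e,\eta\in(0,1)$ and $T>0$. There are coprime integers $p$ and $q\ge1$, and a free solution $u$ of mean one, such that
\[
|u(\theta,z,t)|\le\eta|z|^{-1/2}\qquad\text{if }\ 0<t\le T,\quad0<|z|\le1,\quad|q\psi-p\theta|_\T\ge2\e .
\]
If $\kappa$ is rational, one can take $p/q=\kappa$.
\end{proposition}

\begin{proof}
Take $\mcE$, $\nu$ and $B$ from Lemma \ref{Lml}, and choose $S>0$ with $e^{B+(T-S)/2}\le\eta/2$. If $\kappa$ is rational, let $p/q=\kappa$. Otherwise $\beta_j\ge\nu S$ for infinitely many $j$. We take $(p,q)=(p_j,q_j)$ for one such $j$, so large that
\[
2\exp\Big(Bq_{j+1}-\frac{\e^2q_{j+1}^2}{4T}\Big)\le\frac\eta2 .
\]
Let $u$ be given by Lemma \ref{Lhol} with $\Pi=\mcE(Z_{p,q,S})$. Fix a point as in the statement, and let $Z$ denote the number \eqref{flow}. Whenever $|\arg Z|_\T\ge\e$, estimates \eqref{ml1} and \eqref{ml2} give
\[
|\mcE(Z)|\le e^B\min\{1,e^{q(s-S)}\}\le e^{B+(s-S)/2}\le\frac\eta2|z|^{-1/2}.
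\]
For rational $\kappa$ this covers all $\sigma$, and the proof is finished.

For irrational $\kappa$ it covers $|\sigma|\le\e q_{j+1}$. For the other $\sigma$ we use $|Z|^\nu\le e^{\nu q_jS}\le q_{j+1}$, which gives $|\mcE(Z)|\le e^{Bq_{j+1}}$. By \eqref{tail}, their contribution to \eqref{hol} is at most $\eta/2$.
\end{proof}

Note that $|z|^{-1/2}\in L^2(\Om)$. Note also that the band $\{|q\psi-p\theta|_\T<2\e\}$ occupies the fraction $2\e/\pi<\e$ of each torus $\{|z|=r\}$.

\begin{proof}[Proof of Theorems \ref{T2}(ii) and \ref{T3}(ii)]
For $h\ge1$, apply Proposition \ref{Pone} with $(\e,\eta,T)$ replaced by $(2^{-h}\e,2^{-h},h)$. This gives a solution $u_h$ and an open band. Let $\omega$ be the complement in $\Om$ of the union of these bands. Then $\omega$ is relatively closed, $|\Om\setminus\omega|\le\e|\Om|$, and $u_h\to0$ in $L^2(\omega\times(0,T))$ for every $T$. Lemma \ref{Lobs} proves Theorem \ref{T2}(ii).

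If $\kappa=p/q$ in lowest terms, use the parameters $(\e,2^{-h},h)$ instead, and take the open set $\omega=\{z\ne0,\ |q\psi-p\theta|_\T>2\e\}$.
\end{proof}

\subsection{Sets depending on time}

When the $\beta_j$ are bounded, one convergent confines a solution to a narrow band only for a short time. We therefore use many convergents in succession.

\begin{proposition}\label{Pmany}
Let $\kappa$ be irrational with $\sum_j\beta_j=\infty$. Let $\e\in(0,1)$ and $T>0$. There are a free solution $u$ of mean one and a Borel set $\mcB\subset\overline\Om\times(0,T]$ such that
\begin{equation}\label{small}
|u(\theta,z,t)|\le\e|z|^{-1/2}\qquad\text{if }\ 0<t\le T,\quad0<|z|\le1,\quad(\theta,z,t)\notin\mcB,
\end{equation}
and
\begin{equation}\label{meas}
|\mcB_t|\le3\e|\Om|\ \text{ for every }t,\qquad(\mu\otimes\mathrm dt)\big(\mcB\cap\{|z|=1\}\big)\le(1+T)\e .
\end{equation}
\end{proposition}

\begin{proof}
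Take $\mcE$, $\nu$ and $B$ from Lemma \ref{Lml}, and let $S=T+2\log(3/\e)$.

\emph{Step 1. Choice of the convergents.} There is $a_*$, depending only on $\e$ and $T$, with the following property. If $a\ge a_*$, $b\ge\exp(a^{1/2})$ and $N=\lceil\exp(a^{1/4})\rceil$, then
\begin{gather}
BN\exp(-a^{1/2})\le a^{-1/2},\label{c1}\\
N\le e^a,\qquad B\exp\big((\nu S+2)(\log a)^2\big)\le N/2,\label{c2}\\
2\exp\Big(BNb-\frac{\e^2b^2}{4T}\Big)\le e^{-N},\qquad6e^{-N/2}\le\e .\label{c3}
\end{gather}
For the first inequality in \eqref{c3}, observe that $N\le b^{1/2}$ when $a$ is large.

Let $\mathcal J=\{j\colon\log q_{j+1}\ge q_j^{1/2}\}$. For $j\notin\mathcal J$ we have $\beta_j<q_j^{-1/2}$, and $\sum_jq_j^{-1/2}<\infty$ by \eqref{cf}. Hence $\sum_{j\in\mathcal J}\beta_j=\infty$. We can therefore choose $j_1<\dots<j_L$ in $\mathcal J$ with
\[
q_{j_1}\ge a_*,\qquad\sum_{l=1}^Lq_{j_l}^{-1/2}\le\e,\qquad\sum_{l=1}^L\beta_{j_l}\ge\nu S .
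\]
Then choose
\[
S=s_1>s_2>\dots>s_{L+1}=0\qquad\text{with}\qquad s_l-s_{l+1}\le\beta_{j_l}/\nu .
\]
Write $a_l=q_{j_l}$, $b_l=q_{j_l+1}$ and $N_l=\lceil\exp(a_l^{1/4})\rceil$. Each triple $(a_l,b_l,N_l)$ satisfies \eqref{c1}--\eqref{c3}. Moreover,
\begin{equation}\label{sep}
a_{l-1}\le(\log b_{l-1})^2\le(\log a_l)^2\qquad\text{for }l\ge2.
\end{equation}

\emph{Step 2. The solution and the exceptional set.} Let $u$ be given by Lemma \ref{Lhol} with
\[
\Pi=\prod_{l=1}^L\mcE(Z_l)^{N_l},\qquad Z_l=Z_{p_{j_l},\,q_{j_l},\,s_l}.
\]
Let $H=\bigcup_{l=1}^L(s_l,s_l+a_l^{-1/2})$, so that $|H|\le\e$. Among the points with $0<|z|\le1$ and $0<t\le T$, define
\[
\mcB=\{s\in H\}\cup\bigcup_{l=1}^L\big\{s_{l+1}<s\le s_l,\ |\pi_{j_l}(\theta,\psi)|_\T<2\e\big\}.
\]
For fixed $t$, the normalized radial measure is $2r\df r=2r^2|\mathrm ds|$. So $\{s\in H\}$ occupies at most the fraction $2\e$ of $\Om$. For fixed $t$ and $r$, the rest of $\mcB$ consists of at most one band, which occupies at most the fraction $\e$ of the torus. On $\partial\Om$ we have $s=t$. This proves \eqref{meas}.

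\emph{Step 3. Bounds for the factors.} Fix a point as in \eqref{small}, and evaluate each $Z_k$ along the path \eqref{flow}. Thus $|Z_k|=e^{a_k(s_k-s)}$ for all $\sigma$.

If $s_k<s$, then $s\ge s_k+a_k^{-1/2}$, because $s\notin H$. Hence $|Z_k|\le\exp(-a_k^{1/2})$, and \eqref{ml1} and \eqref{c1} give
\begin{equation}\label{later}
\prod_{k\colon s_k<s}|\mcE(Z_k)|^{N_k}\le\exp\Big(\sum_ka_k^{-1/2}\Big)\le3 .
\end{equation}
If $s>S$, this accounts for all the factors, so $|u|\le3$. In that case $|z|=e^{t-s}\le(\e/3)^2$, and \eqref{small} holds.

Now let $s_{l+1}<s\le s_l$. The factors with $k>l$ are covered by \eqref{later}. If $l\ge2$, there are at most $a_{l-1}$ indices $k<l$. For each of them $|Z_k|\le e^{Sa_{l-1}}$ and $N_k\le e^{a_{l-1}}$. By \eqref{ml1}, \eqref{sep} and \eqref{c2},
\begin{equation}\label{earlier}
\prod_{k<l}|\mcE(Z_k)|^{N_k}\le\exp\big(Be^{(\nu S+2)a_{l-1}}\big)\le e^{N_l/2}.
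\end{equation}
For $l=1$ this product is empty. Finally,
\[
1\le|Z_l|\le e^{a_l(s_l-s_{l+1})}\le b_l^{1/\nu},
\]
and $|\arg Z_l|_\T\ge\e$ for $|\sigma|\le\e b_l$, since the point is not in $\mcB$. Therefore \eqref{ml1} and \eqref{ml2} give
\begin{equation}\label{active}
|\mcE(Z_l)|^{N_l}\le
\begin{cases}
e^{-N_l}, &|\sigma|\le\e b_l,\\
e^{BN_lb_l}, &|\sigma|>\e b_l.
\end{cases}
\end{equation}

\emph{Step 4. Conclusion.} Insert \eqref{later}--\eqref{active} in \eqref{hol}. By \eqref{tail} and \eqref{c3},
\[
|u(\theta,z,t)|\le3e^{N_l/2}\Big(e^{-N_l}+2\exp\Big(BN_lb_l-\frac{\e^2b_l^2}{4T}\Big)\Big)\le6e^{-N_l/2}\le\e .
\]
This proves \eqref{small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(iii)]
For rational $\kappa$, use Theorem \ref{T3}(ii). For irrational $\kappa$, apply Proposition \ref{Pmany} with $2^{-h}\e/3$ in place of $\e$, for $h\ge1$. This gives solutions $u_h$ and sets $\mcB^h$. Define $D$ by
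\[
D^T=Q\setminus\bigcup_{h\ge1}\mcB^h .
\]
By \eqref{meas}, $|\Om\setminus D_t|\le\e|\Om|$ for every $t\in(0,T)$. By \eqref{small}, $u_h\to0$ in $L^2(D^T)$. Lemma \ref{Lobs} completes the proof.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{T4}]
Propositions \ref{Pone} and \ref{Pmany} include the points with $|z|=1$. Take $\e$ small in the three constructions above. In each of them, $u_h\to0$ uniformly on a set $\Sigma\subset\partial\Om\times(0,T)$ of positive surface measure. This set is open if $\kappa$ is rational, a product if \eqref{Bi} fails, and Borel if \eqref{B} fails. Since $u_h(T)$ has mean one, $\|u_h(T)\|_{L^2(\Om)}\ge|\Om|^{1/2}$. Hence $\Sigma$ is not observable.
\end{proof}

\end{document}
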